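# An Elementary Proof of the Tangent and Normal Cone Criteria for Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short self-contained proof is given of Ledyaev's criteria for the convexity of a closed subset of a real Banach space in terms of the Bouligand and Clarke cones. It uses no variational principle and no calculus of generalized gradients. In uniformly convex spaces, the sufficiency of the proximal normal criterion is also proved from first principles. Its necessity, as originally stated, holds for all closed convex sets exactly when the norm is smooth. A modified criterion is shown to be necessary and sufficient in every uniformly convex space.

## 1. INTRODUCTION

Suppose that from each point of a closed set $S$ one can start moving toward any other point of $S$ without leaving the set to first order. Must $S$ be convex?

An affirmative answer, together with dual versions in terms of normals, is the content of Theorem 1.1 of Ledyaev [7]. Here we prove that theorem by elementary means. One of its implications needs a correction, which is included in the following statement.

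**Theorem 1.1.** *Let $S$ be a nonempty closed subset of a real Banach space $\mathbb X$. Consider the conditions*

(i) *$S$ is convex;*

(ii) *$S\subset x+T^{\mathrm B}_S(x)$ for all $x\in S$;*

(iii) *$S\subset x+T^{\mathrm C}_S(x)$ for all $x\in S$;*

(iv) *$S\subset x+(N^{\mathrm C}_S(x))^*$ for all $x\in S$;*

(v) *$S\subset x+(N^{\mathrm P}_S(x))^*$ for all $x\in S$;*

(v′) *whenever $x\in S$ is a nearest point to some $z\notin S$, at least one $\zeta\in J(z-x)$ satisfies $\langle\zeta,s-x\rangle\le0$ for all $s\in S$.*

*Conditions* (i)–(iv) *are equivalent. If $\mathbb X$ is uniformly convex, then* (v) *implies* (i), *and* (i) *is equivalent to* (v′). *If $\mathbb X$ is uniformly convex and smooth, then all six conditions are equivalent.*

The cones are those of [7], and their definitions are recalled in Section 2. For $w\ne0$, the set of functionals norming $w$ is
$$J(w):=\{\zeta\in\mathbb X^*\colon\ \|\zeta\|\le1,\ \langle\zeta,w\rangle=\|w\|\}.$$
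The space is *smooth* if each $J(w)$ is a singleton. Condition (v) is exactly (v′) with "every" in place of "at least one."

In [7] the implication (i) ⇒ (v) is asserted for all uniformly convex spaces. It is false in that generality. Give $\mathbb R^2$ the norm
$$\|x\|=|x_1|+\sqrt{x_1^2+x_2^2},$$
which is strictly convex and hence, by compactness, uniformly convex. The point of the line $S=\{x_2=0\}$ nearest to $z=(0,1)$ is the origin. The functional $\zeta\colon x\mapsto x_1+x_2$ belongs to $J(z)$, but it is positive at $(1,0)\in S$. So (v) fails for a straight line. Section 4 shows that this happens in every nonsmooth space. All the other implications of [7, Theorem 1.1] are proved below in their original generality.

The proof in [7] passes from (ii) to (iii) by Treiman's inclusion [10]. It passes from (iv) to (i) by Ekeland's principle, exact penalization, and the sum rule for generalized gradients. For (v) ⇒ (i) it quotes the density of points that have a nearest point in $S$. Characterizations of convexity and starshapedness by tangent cones are older. The closest earlier work is that of Borwein and O'Brien [2] and especially Borwein [1], whose approach rests on a refinement of a theorem of O'Brien from the theory of starshaped sets. We claim no novelty for the tangential criterion itself.

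Our proof goes directly from the weakest tangential condition (ii) to convexity. We follow a segment by a sequence of points of $S$, and the identity $(1-t)\varepsilon+t\varepsilon=\varepsilon$ keeps the error below $\varepsilon$ at every step. The idea comes from the flow-invariance theorems of Brezis [3] and Martin [8], applied to the field $x\mapsto a-x$. Polygons with nearly maximal steps are a standard device of that theory. In our case the trajectory is known in advance, so no existence theorem, Gronwall estimate, or convergence proof for the polygons is needed.

The density theorem for nearest points is due to Stechkin [9] and Edelstein [6]; see also the survey [5]. We do not quote it. We prove it by the classical device of moving a point toward its almost nearest points, arranged so that only two consecutive directions have to be compared. Thus the only outside result used in this paper is the Hahn–Banach theorem, and the implication (ii) ⇒ (i) does not use even that.

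Section 2 fixes the notation, Section 3 proves Theorem 1.1, and Section 4 shows that smoothness is needed for (i) ⇒ (v).

## 2. NOTATION AND DEFINITIONS

We write $[a,b]$ for a closed segment and $d_S(z):=\inf_{s\in S}\|z-s\|$ for the distance to $S$. A point $x\in S$ is a *nearest point* to $z$ if $\|z-x\|=d_S(z)$.

The Bouligand and Clarke tangent cones at $x\in S$ are
$$T^{\mathrm B}_S(x):=\Bigl\{v\colon\ \liminf_{t\to+0}\frac{d_S(x+tv)}{t}=0\Bigr\},\qquad T^{\mathrm C}_S(x):=\{v\colon\ D^\circ d_S(x;v)\le0\},$$
where
$$D^\circ d_S(x;v):=\limsup_{y\to x,\ t\to+0}\frac{d_S(y+tv)-d_S(y)}{t}.\tag{2.1}$$
Since $d_S$ is 1-Lipschitz, these limits are unchanged if the direction is also allowed to vary, as it is in [7].

For $K\subset\mathbb X$, the polar $K^*$ consists of the functionals that are nonpositive on $K$. For $K\subset\mathbb X^*$, it consists of the vectors of $\mathbb X$ at which all members of $K$ are nonpositive. The Clarke and proximal normal cones are
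$$N^{\mathrm C}_S(x):=(T^{\mathrm C}_S(x))^*,$$
$$N^{\mathrm P}_S(x):=\{\alpha\zeta\colon\ \alpha>0,\ \zeta\in J(z-x),\ z\notin S,\ \|z-x\|=d_S(z)\}.$$

Finally, $\mathbb X$ is *uniformly convex* if for every $\gamma>0$ there is $\eta>0$ such that unit vectors $u,v$ with $\|u+v\|>2-\eta$ satisfy $\|u-v\|\le\gamma$.

## 3. PROOF OF THEOREM 1.1

### 3.1. The Bouligand and Clarke criteria

**(ii) ⇒ (i).** Let $a,b\in S$. After a translation we may assume that $a=0$, so that $-x\in T^{\mathrm B}_S(x)$ for all $x\in S$. Fix $\varepsilon\in(0,1)$, and call a number $t\in(0,\varepsilon)$ *admissible at $x$* if
$$d_S((1-t)x)<\varepsilon t.$$
Every point of $S$ has an admissible number. Since the inequality is strict, a number admissible at $x$ is also admissible at all points near $x$.

Put $x_0=p_0=b$. Given $x_n\in S$, choose $t_n$ admissible at $x_n$ and greater than half the supremum of the numbers admissible there. Then choose $x_{n+1}\in S$ and define $p_{n+1}\in[0,b]$ so that
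$$\|x_{n+1}-(1-t_n)x_n\|<\varepsilon t_n,\qquad p_{n+1}=(1-t_n)p_n.$$
We have $\|x_{n+1}-p_{n+1}\|\le(1-t_n)\|x_n-p_n\|+t_n\varepsilon$, so by induction
$$\|x_n-p_n\|\le\varepsilon\qquad\forall\,n.\tag{3.1}$$
In particular, $\|x_{n+1}-x_n\|\le(\|x_n\|+\varepsilon)t_n\le(\|b\|+2\varepsilon)t_n$.

If $\sum t_n$ were finite, $x_n$ would therefore converge to some $x\in S$. A number $t$ admissible at $x$ would be admissible at $x_n$ for all large $n$. This would give $t_n>t/2$ for all large $n$, a contradiction.

Hence $\sum t_n=\infty$, and so $p_n\to0$. The points $p_n$ thus run along the whole segment from $b$ to $0$ in steps of length at most $\varepsilon\|b\|$. By (3.1),
$$d_S(p)\le\varepsilon\|b\|+\varepsilon\qquad\forall\,p\in[0,b].$$
As $\varepsilon$ is arbitrary and $S$ is closed, $[0,b]\subset S$.

The remaining implications among (i)–(iv) are standard (see [4]). We include their proofs for completeness.

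**(i) ⇒ (iii).** Let $x,s\in S$. The function $d_S$ is convex, so for $y\in\mathbb X$ and $t\in(0,1)$
$$d_S(y+t(s-x))\le(1-t)d_S(y)+t\,d_S(s+y-x)\le d_S(y)+t\|y-x\|.$$
By (2.1), $s-x\in T^{\mathrm C}_S(x)$.

**(iii) ⇒ (ii).** Taking $y=x$ in (2.1) shows that $T^{\mathrm C}_S(x)\subset T^{\mathrm B}_S(x)$.

**(iii) ⇔ (iv).** The function $D^\circ d_S(x;\cdot)$ is positively homogeneous and 1-Lipschitz. It is also subadditive: split the increment of $d_S$ from $y$ to $y+tv+tw$ at the point $y+tv$, which tends to $x$. Hence $T^{\mathrm C}_S(x)$ is a closed convex cone. By the separation theorem it equals its second polar $(N^{\mathrm C}_S(x))^*$.

### 3.2. The proximal criteria

From now on in this section, $\mathbb X$ is uniformly convex. Each $J(w)$ is nonempty by the Hahn–Banach theorem, so (v) implies (v′). The two conditions coincide if $\mathbb X$ is smooth. It therefore suffices to prove that (i) and (v′) are equivalent.

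**(i) ⇒ (v′).** Let $x\in S$ be a nearest point to $z\notin S$. Separating $S$ from the open ball with center $z$ and radius $\|z-x\|$, we get a functional $\zeta$ of norm one with
$$\langle\zeta,s\rangle\le\langle\zeta,z\rangle-\|z-x\|\qquad\forall\,s\in S.$$
The choice $s=x$ shows that $\zeta\in J(z-x)$. The right-hand side is then $\langle\zeta,x\rangle$, as required.

**(v′) ⇒ (i).** We first construct nearest points.

**Lemma 3.1** (Stechkin, Edelstein). *Let $S$ be a nonempty closed subset of a uniformly convex Banach space, and let $0<2\varepsilon<d_S(z_0)$. Then some $z$ with $\|z-z_0\|\le\varepsilon$ has a nearest point in $S$.*

**Proof.** Put $h_n=2^{-n-1}\varepsilon$ for $n\ge0$. Choose a decreasing sequence $\eta_n\in(0,1)$ such that, for unit vectors $u,v$,
$$\|u+v\|>2-2\eta_n\quad\Longrightarrow\quad\|u-v\|\le2^{-n}.\tag{3.2}$$
Given $z_n$, choose an almost nearest point $x_n\in S$ and take a step toward it:
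$$x_n=z_n+r_nu_n,\qquad\|u_n\|=1,\qquad d_S(z_n)\le r_n<d_S(z_n)+h_n\eta_n,$$
$$z_{n+1}=z_n+h_nu_n.$$
Since $\sum h_n=\varepsilon$, the points $z_n$ stay within $\varepsilon$ of $z_0$ and converge to some $z$. In particular, every $r_n$ exceeds $\varepsilon$, and hence exceeds every $h_k$.

From $d_S(z_{n+1})\le\|x_n-z_{n+1}\|=r_n-h_n$ we obtain
$$r_{n+1}<r_n-h_n+h_n\eta_n<d_S(z_n)-h_n+2h_n\eta_n.\tag{3.3}$$
On the other hand, $x_{n+1}-z_n=h_n(u_n+u_{n+1})+(r_{n+1}-h_n)u_{n+1}$, so
$$d_S(z_n)\le h_n\|u_n+u_{n+1}\|+r_{n+1}-h_n.\tag{3.4}$$
Adding (3.3) and (3.4) gives $\|u_n+u_{n+1}\|>2-2\eta_n$. By (3.2), $\|u_{n+1}-u_n\|\le2^{-n}$, so $u_n$ converges to a unit vector $u$. Since $r_n\to d_S(z)$, the points $x_n$ converge to $z+d_S(z)u$. This limit lies in $S$ and is a nearest point to $z$. □

Now assume (v′), and suppose that some convex combination $z_0$ of points of $S$ lies outside $S$. Take $0<2\varepsilon<d_S(z_0)$, and let $z$ and its nearest point $x$ be given by the lemma. Then $d_S(z)>\varepsilon$. The functional $\zeta\in J(z-x)$ provided by (v′) satisfies $\langle\zeta,z_0-x\rangle\le0$ by linearity. Therefore
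$$\varepsilon<d_S(z)=\langle\zeta,z-x\rangle\le\langle\zeta,z-z_0\rangle\le\varepsilon,$$
which is impossible. This completes the proof of Theorem 1.1. □

## 4. THE ROLE OF SMOOTHNESS IN THE PROXIMAL CRITERION

**Proposition 4.1.** *Every nonsmooth real Banach space contains a closed hyperplane that violates* (v). *Consequently, in a uniformly convex space,* (i) *and* (v) *are equivalent for all nonempty closed sets if and only if the space is smooth.*

**Proof.** Take a unit vector $z$ and distinct $\zeta_1,\zeta_2\in J(z)$, and put $S=\ker\zeta_1$. For $s\in S$ we have $\|z-s\|\ge\langle\zeta_1,z-s\rangle=1$. So the origin is a nearest point to $z$, and $\zeta_2\in N^{\mathrm P}_S(0)$.

If (v) held, $\zeta_2$ would be nonpositive on the subspace $S$, and hence zero on it. It would then be a multiple of $\zeta_1$. Evaluation at $z$ would give $\zeta_2=\zeta_1$, a contradiction. The second assertion now follows from Theorem 1.1. □

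**Remark 4.1.** The proof of (i) ⇒ (v) in [7] differentiates $t\mapsto\|z-x-t(s-x)\|$ from the right at $t=0$. This derivative equals $-\min_{\zeta\in J(z-x)}\langle\zeta,s-x\rangle$. Its nonnegativity therefore bounds the minimum over $J(z-x)$, whereas that proof needs a bound on the maximum. The applications in [7] use either criterion (ii) or criterion (v) in a smooth space, so this correction does not affect them.
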